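\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ing}{\mathit{Ing}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{How to Correct Ingleton's Quantity: New Lower Bounds for Secret Sharing on the V\'amos Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every perfect secret sharing scheme for the access structure $V_0$ on the V\'amos matroid has information ratio at least $15/13\approx1.1538$. The best earlier bound, $561/491\approx1.1426$, was obtained by G\"urp{\i}nar and Romashchenko from a large linear program. For the other access structure on this matroid we raise the lower bound from $9/8$ to $8/7$.

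The proofs need no computer. We add to Ingleton's quantity a correction that depends on individual shares, and show that this correction can be carried through two successive applications of the copy lemma.
\end{abstract}

\section{Introduction}

In a perfect secret sharing scheme, each qualified set of parties can compute the secret from its shares, while the shares of any other set are independent of the secret. These requirements are linear equations for entropies, so information inequalities give lower bounds for the size of the shares. When the access structure comes from a matroid, the Shannon type inequalities only show that a share is at least as large as the secret. Any better bound for the information ratio needs non-Shannon type inequalities, the first of which was found by Zhang and Yeung \cite{zy98}.

The usual test case is the V\'amos matroid. It defines two non-isomorphic access structures, which we denote $V_0$ and $V_2$. Explicit non-Shannon type inequalities were applied to them in \cite{blp,metcalf,gharahi}. Farr\`as \emph{et al.} \cite{fkmp} then put auxiliary random variables directly in the linear program. G\"urp{\i}nar and Romashchenko \cite{gr} did the same with the Copy Lemma and obtained the bound $561/491$ for $V_0$. Their certificate involves twelve random variables and more than a thousand constraints. Later work \cite{bbfp,gurpinar,bf} improved the bounds for other small matroids. As far as we know, the best bounds for the V\'amos matroid have remained $561/491$ for $V_0$ and $9/8$ for $V_2$ (for the latter see \cite{fkmp,bbfp}).

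Our main result is the bound $15/13$ for $V_0$ (Theorem~\ref{th:main}). We also prove the bound $8/7$ for $V_2$ (Theorem~\ref{th:second}). Both bounds extend to the other sparse paving matroids of rank four on eight points that contain the V\'amos configuration (Corollary~\ref{cor:matroids}).

The idea is as follows. The eight points of the matroid form four pairs, and in a scheme with small shares these pairs violate Ingleton's inequality. Non-Shannon type inequalities in four variables limit the size of this violation. Their proofs discard several nonnegative terms that contain a copied variable. By looking inside the pairs, we bound some of these terms from below by an expression in the original variables. This leads to an inequality in six variables (Theorem~\ref{th:six}). Only elementary estimates for the shares are needed after that.

Several ingredients come from earlier work. Lemma~\ref{lem:slack} is a form of the computation behind the inequalities of \cite{zy98,mmrv}, with the remainder terms kept, as in \cite[Section~III]{dfz}. Without our correction, Lemma~\ref{lem:adm} yields a known inequality of Dougherty, Freiling and Zeger (see Remark~\ref{rem:dfz}). In the second copy step we treat a variable and its copy on an equal footing; Csirmaz \cite{csirmaz} discusses the strength of this symmetry. Averaging over the symmetries of the access structure is used as in \cite{gr}.

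\subsection*{Notation:}
All random variables take finitely many values. Juxtaposition denotes tuples, and $X\sim Y$ means that $X$ and $Y$ have the same distribution. We write
\begin{align*}
I(A;B;C)&:=I(A;B)-I(A;B|C)\\
&\phantom{:}=I(C;A)+I(C;B)-I(C;AB).
\end{align*}
This quantity is symmetric in its three arguments. \emph{Ingleton's quantity} of a quadruple $(A,B,C,D)$ is
\[
\Ing:=I(A;B|C)+I(A;B|D)+I(C;D)-I(A;B).
\]
We use two identities, both checked by expanding into entropies. For arbitrary variables,
\begin{multline}\label{eq:id1}
I(X;Y|Z)-I(X;Y|ZV)=I(V;XZ)+I(V;YZ)\\
-I(V;Z)-I(V;XYZ).
\end{multline}
If $E$ is a function of $A$ and $F$ is a function of $B$, then
\begin{multline}\label{eq:id2}
I(A;B|Z)=I(E;F|Z)+H(A|EZ)\\
+H(B|FZ)-H(AB|EFZ).
\end{multline}

\section{Copy Lemma}

We need the Copy Lemma \cite{zy98,dfz} in the following form.

\begin{lemma}\label{lem:copy}
Let $(X,Y)$ and $(X^*,Z^*)$ be two distributions with $X\sim X^*$. Then $(X,Y)$ can be extended by a variable $Z$ such that $(X,Z)\sim(X^*,Z^*)$ and $I(Y;Z|X)=0$.
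\end{lemma}
\begin{IEEEproof}
Give the triple $(x,y,z)$ the probability $\Pr[X=x,Y=y]\cdot\Pr[Z^*=z\,|\,X^*=x]$.
\end{IEEEproof}

In particular, given variables $X,Z$ in a joint distribution, we can add a variable $Z'$ such that $(X,Z')\sim(X,Z)$ and, conditionally on $X$, the variable $Z'$ is independent of the tuple of all previous variables. We call $Z'$ a \emph{copy of $Z$ over $X$}.

For a triple $(A,B,C)$ and one more variable $V$, put
\begin{multline*}
T_{ABC}(V):=I(A;B;C)+2I(V;ABC)\\
-I(V;A)-I(V;B)-I(V;C).
\end{multline*}
The next two lemmas bound this quantity when $V$ is a copy.

\begin{lemma}\label{lem:first}
If $C'$ is a copy of $C$ over $AB$, then
\begin{multline*}
T_{ABC}(C')\le I(A;B|C)+I(A;C|B)\\
+I(B;C|A)-I(A;B|CC').
\end{multline*}
\end{lemma}
\begin{IEEEproof}
We have $I(C';ABC)=I(C';AB)=I(C;AB)$. Hence
\begin{multline*}
T_{ABC}(C')=I(A;C|B)+I(B;C|A)\\
+I(A;B;C)-I(C;C').
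\end{multline*}
It remains to note that, by \eqref{eq:id1},
\begin{align*}
&I(A;B|C)-I(A;B|CC')\\
&\ =I(C';AC)+I(C';BC)-I(C';C)-I(C';ABC)\\
&\ \ge I(C;A)+I(C;B)-I(C;C')-I(C;AB)\\
&\ =I(A;B;C)-I(C;C').
\end{align*}
\end{IEEEproof}

\begin{lemma}\label{lem:second}
Assume that $I(X;Y|AB)=0$, and let $B'$ be a copy of $B$ over $AXY$. Then
\begin{multline*}
T_{ABX}(B')+T_{ABY}(B')\le I(B;X|A)+I(B;Y|A)\\
+2I(A;X|B)+2I(A;Y|B)+2I(A;B|XY).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
The assumption gives $I(B;Y|AX)\le I(BX;Y|A)=I(B;Y|A)$, and likewise with $A$ and $B$ exchanged. Therefore
\begin{align}
I(B;XY|A)&\le I(B;X|A)+I(B;Y|A),\label{eq:subB}\\
I(A;XY|B)&\le I(A;X|B)+I(A;Y|B).\label{eq:subA}
\end{align}
Since $(A,B',X)\sim(A,B,X)$, the definition of $T$ becomes
\[
T_{ABX}(B')=2I(B';ABX)-I(B;AX)-I(B;B'),
\]
and the same holds for $Y$. We apply \eqref{eq:id1} with $Z=AB$ and $V=B'$. Its left-hand side is nonpositive, so
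\begin{multline*}
I(B';ABX)+I(B';ABY)\\
\le I(B';AB)+I(B';ABXY).
\end{multline*}
The last term equals $I(B';AXY)=I(B;AXY)$. Thus
\begin{align*}
&T_{ABX}(B')+T_{ABY}(B')\\
&\quad\le 2I(A;B'|B)+2I(B;XY|A)\\
&\qquad\quad -I(B;X|A)-I(B;Y|A)\\
&\quad\le 2I(A;B'|B)+I(B;X|A)+I(B;Y|A),
\end{align*}
where the second step is \eqref{eq:subB}. Finally,
\begin{align*}
I(A;B'|B)&\le I(A;XY|B)+I(A;B'|BXY)\\
&\le I(A;XY|B)+I(AB;B'|XY)\\
&=I(A;XY|B)+I(A;B|XY),
\end{align*}
and we conclude by \eqref{eq:subA}.
\end{IEEEproof}

Call a number $\Lambda$ \emph{admissible} for $(A,B,C)$ if $\Lambda\le T_{ABC}(V)$ for every extension of this triple by a variable $V$. Admissibility depends only on the distribution of the triple, and it is preserved when $A,B,C$ are permuted.

\begin{lemma}\label{lem:adm}
Let $\Lambda$ be admissible for $(A,B,C)$, and let $C'$ be a copy of $C$ over $AB$. Then
\begin{align}
\Lambda&\le I(B;C|A)+2I(A;C|B)+I(A;B|CC'),\label{eq:adm1}\\
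2\Lambda&\le I(A;B|C)+2I(B;C|A)+3I(A;C|B).\label{eq:adm2}
\end{align}
\end{lemma}
\begin{IEEEproof}
The number $\Lambda$ is also admissible for $(A,B,C')$. So Lemma~\ref{lem:second} with $(X,Y)=(C,C')$ gives \eqref{eq:adm1}. To get \eqref{eq:adm2}, add to it the inequality $\Lambda\le T_{ABC}(C')$ and use Lemma~\ref{lem:first}.
\end{IEEEproof}

\section{Symmetries}

The following standard construction lets us assume that symmetric sets of variables have equal entropies. For a set of indices $P$ we write $S_P=(S_i)_{i\in P}$.

\begin{lemma}\label{lem:sym}
Let $G$ be a group of permutations of $\{0,\ldots,n\}$. For every distribution $(S_0,\ldots,S_n)$ there is a distribution $(\tilde S_0,\ldots,\tilde S_n)$ such that for all $P$
\[
H(\tilde S_P)=\sum_{\pi\in G}H(S_{\pi(P)}).
\]
In particular, $H(\tilde S_{\pi(P)})=H(\tilde S_P)$ for all $\pi\in G$.
\end{lemma}
\begin{IEEEproof}
Take independent samples $(S^\pi_0,\ldots,S^\pi_n)$ of the given distribution, one for each $\pi\in G$, and let $\tilde S_i=(S^\pi_{\pi(i)})_{\pi\in G}$.
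\end{IEEEproof}

\section{Corrections to Ingleton's Quantity}

In this section $(A,B,C,D)$ is an arbitrary quadruple of random variables. We first show that $-\Ing$ is at most $T_{ABC}(V)$, keeping four remainder terms.

\begin{lemma}\label{lem:slack}
If $I(V;D|ABC)=0$, then
\begin{multline*}
\Ing+T_{ABC}(V)\ge I(A;B|DV)+I(V;AB|CD)\\
+I(C;D|V)+I(V;D|A).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Two applications of \eqref{eq:id1} give
\begin{align*}
&I(C;D)+I(A;B|D)-I(C;D|V)-I(A;B|DV)\\
&\quad=I(V;C)+I(V;AD)+I(V;BD)\\
&\qquad\quad-I(V;CD)-I(V;ABD).
\end{align*}
By assumption, $I(V;ABCD)=I(V;ABC)$. We therefore have
\begin{align*}
I(V;CD)&=I(V;ABC)-I(V;AB|CD),\\
I(V;ABD)&\le I(V;ABC).
\end{align*}
Also $I(V;AD)=I(V;A)+I(V;D|A)$ and $I(V;BD)\ge I(V;B)$. So the right-hand side of the first equality is at least
\[
I(A;B;C)-T_{ABC}(V)+I(V;AB|CD)+I(V;D|A).
\]
The lemma follows, as $\Ing=I(C;D)+I(A;B|D)-I(A;B;C)$.
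\end{IEEEproof}

Now let $E$, $F$ and $K$ be functions of $A$, $B$ and $D$, respectively. We define three correction terms:
\begin{align*}
\Gamma_1&:=H(A|CDE)-H(A|BDE),\\
\Gamma_2&:=H(B|CDF)-H(B|CEF),\\
\Gamma_3&:=I(C;K)-I(A;K).
\end{align*}

\begin{lemma}\label{lem:corr}
(a) The numbers $\Gamma_1-\Ing$ and $\Gamma_3-\Ing$ are admissible for $(A,B,C)$.

(b) If $(A,B,D)$ is extended by a variable $V$ such that $(A,V,D)\sim(A,B,D)$, then $\Gamma_1-\Ing\le T_{ABD}(V)$.
\end{lemma}
\begin{IEEEproof}
Let $V$ be any variable jointly distributed with the quadruple. Since $E$ is a function of $A$,
\begin{align}
I(V;AB|CD)&\ge I(V;A|CDE)\notag\\
&\ge H(A|CDE)-H(A|DEV),\label{eq:r1}\\
I(A;B|DV)&\ge I(A;B|DEV)\notag\\
&\ge H(A|DEV)-H(A|BDE).\label{eq:r2}
\end{align}
Since $K$ is a function of $D$,
\begin{align}
I(C;K)&\le I(C;K|V)+I(V;K)\notag\\
&\le I(C;D|V)+I(V;D|A)+I(A;K).\label{eq:r3}
\end{align}

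(a) The value $T_{ABC}(V)$ depends only on the distribution of $(A,B,C,V)$. By Lemma~\ref{lem:copy} we may thus assume that $I(V;D|ABC)=0$, and Lemma~\ref{lem:slack} applies. The sum of its first two remainder terms is at least $\Gamma_1$, by \eqref{eq:r1} and \eqref{eq:r2}. The sum of the last two is at least $\Gamma_3$, by \eqref{eq:r3}. All four terms are nonnegative, so both claims follow.

(b) This time we may assume that $I(V;C|ABD)=0$. Exchanging $C$ and $D$ does not change $\Ing$, so Lemma~\ref{lem:slack} gives
\[
\Ing+T_{ABD}(V)\ge I(V;AB|CD).
\]
Now use \eqref{eq:r1} and the equality $H(A|DEV)=H(A|BDE)$.
\end{IEEEproof}

\begin{remark}\label{rem:dfz}
For a constant $K$, part (a) says that $-\Ing$ is admissible. With $\Lambda=-\Ing$, inequality \eqref{eq:adm2} is inequality (122) of \cite{dfz}, up to the exchange of $A$ and $B$. Lemma~\ref{lem:corr} shows that it remains true after either of the corrections $\Gamma_1$, $\Gamma_3$.
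\end{remark}

For the main result we need an inequality that uses both triples $(A,B,C)$ and $(A,B,D)$.

\begin{theorem}\label{th:six}
For all $(A,B,C,D)$, every function $E$ of $A$ and every function $F$ of $B$,
\begin{align*}
8\Gamma_1+2\Gamma_2\le{}&10\,\Ing+4I(A;B|C)\\
&+9I(B;C|A)+14I(A;C|B)\\
&+I(B;D|A)+2I(A;D|B).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $C'$ be a copy of $C$ over $AB$, so that $I(C';CD|AB)=0$. Put
\begin{gather*}
m:=I(A;B|CC'),\qquad n:=I(A;B|DC'),\\
s:=I(C';AB|CD).
\end{gather*}
We prove four inequalities. First, Lemma~\ref{lem:slack} with $V=C'$ and Lemma~\ref{lem:first} give
\begin{multline}\label{eq:s1}
m+n+s\le\Ing+I(A;B|C)\\
+I(B;C|A)+I(A;C|B).
\end{multline}
Second, Lemma~\ref{lem:corr}(a) and \eqref{eq:adm1} give
\begin{equation}\label{eq:s2}
\Gamma_1\le\Ing+I(B;C|A)+2I(A;C|B)+m.
\end{equation}

Third, let $B'$ be a copy of $B$ over $AC'D$. The number $\Gamma_1-\Ing$ is at most $T_{ABC'}(B')$ by Lemma~\ref{lem:corr}(a), because $(A,B,C')\sim(A,B,C)$. It is at most $T_{ABD}(B')$ by Lemma~\ref{lem:corr}(b). Hence Lemma~\ref{lem:second} with $(X,Y)=(C',D)$ gives
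\begin{multline}\label{eq:s3}
2\Gamma_1\le2\,\Ing+I(B;C|A)+I(B;D|A)\\
+2I(A;C|B)+2I(A;D|B)+2n.
\end{multline}

Fourth, we use \eqref{eq:r1}, its analogue for $(B,F)$, and \eqref{eq:id2} with $Z=DC'$:
\begin{align*}
s&\ge H(A|CDE)-H(A|DEC'),\\
s&\ge H(B|CDF)-H(B|DFC'),\\
n&\ge H(A|DEC')+H(B|DFC')-H(AB|DEFC').
\end{align*}
By the chain rule,
\begin{align*}
H(AB|DEFC')&\le H(B|EFC')+H(A|BDE)\\
&=H(B|CEF)+H(A|BDE).
\end{align*}
Together these relations yield
\begin{equation}\label{eq:s4}
\Gamma_1+\Gamma_2\le n+2s.
\end{equation}

Add \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4} with the factors $4$, $4$, $1$ and $2$. The terms $m,n,s$ cancel, and what remains is the stated inequality.
\end{IEEEproof}

\section{Secret Sharing on the V\'amos Matroid}

We write sets of indices as strings of digits. The V\'amos matroid has rank four and ground set $\{0,\ldots,7\}$. All its $4$-sets are bases, except
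\begin{equation}\label{eq:planes}
0123,\quad 0145,\quad 2345,\quad 2367,\quad 4567.
\end{equation}
The \emph{port} of a matroid at a point $p$ is the access structure on the remaining points in which a set is qualified if its closure contains $p$. Let $V_p$ be the port of the V\'amos matroid at $p$. The ports at $0,1,6,7$ are isomorphic to $V_0$, the structure studied in \cite{gr}. The other four are isomorphic to $V_2$.

A \emph{perfect scheme} with secret $S_p$ is a distribution $(S_0,\ldots,S_7)$ with $H(S_p)>0$ in which $H(S_p|S_P)$ equals $0$ for qualified sets $P$ and $H(S_p)$ for unqualified ones. Its \emph{information ratio} is $\max_{i\ne p}H(S_i)/H(S_p)$. The ratio $4/3$ is achievable for both ports \cite{mfp}. Seymour \cite{seymour} proved that they have no ideal schemes, and Beimel and Livne \cite{bl} gave a first quantitative form of this result. For $V_0$, the lower bounds independent of the size of the secret are listed below.

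\begin{center}
\begin{tabular}{r|l}
\cite{blp}, 2008 & $11/10=1.1$\\
\cite{metcalf}, 2011 & $9/8=1.125$\\
\cite{gharahi}, 2013 & $67/59\approx1.135593$\\
\cite{fkmp}, 2018 & $33/29\approx1.137931$\\
\cite{gr}, 2019 & $561/491\approx1.142566$\\
Theorem~\ref{th:main} & $15/13\approx1.153846$
\end{tabular}
\end{center}

We choose the unit of entropy so that $H(S_p)=1$. If $P$ is unqualified and $P\cup Q$ is qualified, then $I(S_p;S_Q|S_P)=1$, so
\begin{equation}\label{eq:jump}
H(S_Q|S_P)=1+H(S_Q|S_pS_P)\ge1.
\end{equation}
If $P\cup Q$ is unqualified, then
\begin{equation}\label{eq:nojump}
H(S_Q|S_P)=H(S_Q|S_pS_P).
\end{equation}

\begin{theorem}\label{th:main}
Every perfect scheme for $V_0$ has information ratio at least $15/13$. The same holds for each access structure on $\{1,\ldots,7\}$ in which, for all $i\in\{2,3\}$ and $j\in\{4,5\}$,
\begin{itemize}
\item[(i)] $123$, $145$, $1i67$, $1j67$, $i4567$, $23j67$ are qualified;
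\item[(ii)] $2345$, $2367$, $4567$, $167$, $1ij$ are unqualified.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The structure $V_0$ satisfies (i) and (ii). We use only the equations for entropies expressed by these two conditions. They are invariant under the group generated by the permutations $(2\,3)$, $(4\,5)$ and $(2\,4)(3\,5)$. The construction of Lemma~\ref{lem:sym} preserves these equations and does not increase the information ratio. So we may assume that all entropies are invariant under this group.

Let $H(S_0)=1$, and let $1+\eps$ be the information ratio. Put
\begin{gather*}
A=S_2S_3,\quad B=S_4S_5,\quad C=S_0S_1,\quad D=S_6S_7,\\
E=S_2,\qquad F=S_4.
\end{gather*}
Using the symmetry, we define
\begin{align*}
x&:=I(A;C|B)=I(B;C|A), & z&:=I(A;B|C),\\
y&:=I(A;D|B)=I(B;D|A), & g&:=H(B|CEF).
\end{align*}
The symmetry also gives $H(B|CDF)=H(A|CDE)\ge\Gamma_1$, so $\Gamma_2\ge\Gamma_1-g$. Hence Theorem~\ref{th:six} implies
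\begin{equation}\label{eq:master}
10(\Gamma_1-\Ing)\le 23x+3(z+y)+(z+2g).
\end{equation}
We now estimate the terms of \eqref{eq:master}.

\smallskip
\emph{Step 1: $x\le\eps$ and $I(A;C)\ge1$.}
Since $145$ is qualified, $H(C|B)=H(S_1|B)\le1+\eps$. Since $2345$ is unqualified, $H(C|AB)\ge H(S_0|AB)=1$. Subtracting, we get $x\le\eps$. Further, $I(A;C)\ge I(A;S_0|S_1)=1$, because $123$ is qualified and $1$ is not.

\smallskip
\emph{Step 2: $z+y\le3\eps$.}
The set $4567$ is unqualified and $24567$ is qualified. By \eqref{eq:jump},
\begin{equation}\label{eq:EBD}
H(A|BD)\ge H(E|BD)\ge1.
\end{equation}
By Step~1, $H(A|C)=H(A)-I(A;C)\le1+2\eps$. Thus
\[
z+y=H(A|C)+x-H(A|BD)\le3\eps.
\]

\smallskip
\emph{Step 3: $z+2g\le3\eps$.}
By \eqref{eq:jump},
\[
H(A|CE)=H(S_3|S_1S_2)-1\le\eps,
\]
and symmetrically $H(B|CF)\le\eps$. Since $H(AB|CEF)\ge g$, identity \eqref{eq:id2} gives
\begin{equation}\label{eq:zg}
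z+g\le I(E;F|C)+2\eps.
\end{equation}
Next we use, in turn, the symmetry $(4\,5)$, equation \eqref{eq:jump} for $125\subset1245$, and equation \eqref{eq:nojump} for $124$:
\begin{align*}
g&=H(S_4|S_0S_1S_2S_5)=H(S_4|S_1S_2S_5)-1\\
&\le H(S_4|S_1S_2)-1=H(F|CE)-1.
\end{align*}
So $I(E;F|C)\le H(F)-H(F|CE)\le\eps-g$. Substituting this in \eqref{eq:zg} proves the claim.

\smallskip
\emph{Step 4: $\Gamma_1-\Ing\ge1-3\eps$.}
By the chain rule,
\[
I(A;B|D)=I(E;B|D)+H(A|DE)-H(A|BDE).
\]
It follows that
\begin{multline*}
\Gamma_1-\Ing=I(A;B;C)-I(E;B|D)\\
-\bigl[I(C;D)+I(A;C|DE)\bigr].
\end{multline*}
By Step~1, $I(A;B;C)=I(A;C)-x\ge1-\eps$. By \eqref{eq:EBD}, $I(E;B|D)\le H(E)-H(E|BD)\le\eps$.

The bracket equals $I(C;AD)-I(C;E|D)$. Since $2367$ is unqualified,
\[
I(C;AD)\le H(C)-H(S_0|AD)\le1+\eps.
\]
Since $167$ is unqualified and $1267$ is qualified,
\[
I(C;E|D)\ge I(S_0;S_2|S_1D)=1.
\]
So the bracket is at most $\eps$, and the claim follows.

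\smallskip
With these four steps, \eqref{eq:master} gives
\[
10(1-3\eps)\le23\eps+9\eps+3\eps.
\]
Therefore $\eps\ge10/65=2/13$.
\end{IEEEproof}

\begin{remark}
For a linear scheme, the variables correspond to subspaces. Taking $V=A\cap B\cap C$ we get $T_{ABC}(V)=I(A;B;C)-H(V)\le0$, so $\Gamma_1\le\Ing$. This is a rank inequality in five variables of the kind studied in \cite{dfz-linear}. Step~4 then gives $\eps\ge1/3$, which is the tight bound for linear schemes found by linear programming in \cite{fkmp}.
\end{remark}

For the second port we use the correction $\Gamma_3$.

\begin{theorem}\label{th:second}
Every perfect scheme for $V_2$ has information ratio at least $8/7$. The same holds for each access structure on $\{0,1,3,\ldots,7\}$ in which $013$, $345$, $367$, $0167$ are qualified and $0145$, $4567$, $016$, $36$ are unqualified.
\end{theorem}
\begin{IEEEproof}
The structure $V_2$ has the listed properties. Define $A,B,C,D$ as before and let $K=S_6$. The secret is now $S_2$. Let $H(S_2)=1$, and let $1+\eps$ be the information ratio.

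Both $H(A|C)$ and $H(A|B)$ are at most $H(S_3)\le1+\eps$, whereas $H(A|BC)\ge H(S_2|BC)=1$. Hence
\[
I(A;B|C)\le\eps,\qquad I(A;C|B)\le\eps.
\]
As $I(A;B)\ge I(S_2;B|S_3)=1$, we get $I(A;B;C)\ge1-\eps$. By \eqref{eq:jump}, $H(C|B)\ge H(C|BD)\ge1$, so $I(B;C)\le1+2\eps$. Consequently,
\[
I(B;C|A)=I(B;C)-I(A;B;C)\le3\eps.
\]

The chain rule gives
\begin{multline*}
\Gamma_3-\Ing=I(A;B;C)-I(C;S_7|S_6)\\
-\bigl[I(A;BD)-I(A;S_7|S_6)\bigr].
\end{multline*}
We bound the last three terms using $016\subset0167$, the set $4567$, and $36\subset367$, respectively:
\begin{align*}
I(C;S_7|S_6)&\le H(S_7)-H(S_7|CS_6)\le\eps,\\
I(A;BD)&\le H(A)-H(S_2|BD)\le1+\eps,\\
I(A;S_7|S_6)&\ge I(S_2;S_7|S_3S_6)=1.
\end{align*}
Thus $\Gamma_3-\Ing\ge1-3\eps$. By Lemma~\ref{lem:corr}(a), the number $1-3\eps$ is admissible for $(A,B,C)$. Inequality \eqref{eq:adm2}, with $A$ and $C$ exchanged, gives
\begin{align*}
2(1-3\eps)&\le I(B;C|A)+2I(A;B|C)+3I(A;C|B)\\
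&\le8\eps,
\end{align*}
that is, $\eps\ge1/7$.
\end{IEEEproof}

Recall that a matroid of rank four is \emph{sparse paving} if all its $3$-sets are independent and any two distinct dependent $4$-sets have at most two common points.

\begin{corollary}\label{cor:matroids}
Consider a sparse paving matroid of rank four on $\{0,\ldots,7\}$ in which the sets \eqref{eq:planes} are dependent and $0167$ is a basis. Perfect schemes for its ports at $0,1,6,7$ have information ratio at least $15/13$. For its other ports the ratio is at least $8/7$.
\end{corollary}
\begin{IEEEproof}
The hypothesis is preserved by the transpositions inside the pairs $01$, $23$, $45$, $67$, by the exchange of $01$ with $67$, and by the exchange of $23$ with $45$. So it suffices to treat the ports at $0$ and $2$.

A $4$-set that has exactly three points in one of the sets \eqref{eq:planes} is a basis. Hence the sets \eqref{eq:planes} are closed circuits, and all their proper supersets are spanning. For the same reason $1i67$, $1j67$, $01ij$ and $0126$ are bases, where $i\in\{2,3\}$ and $j\in\{4,5\}$. Together with the independence of $0167$ and of all $3$-sets, this gives the conditions of Theorems~\ref{th:main} and~\ref{th:second}.
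\end{IEEEproof}

Up to isomorphism there are $39$ such matroids \cite{mr}. The bound previously proved for this class as a whole was $9/8$ \cite[Theorem~5.1]{bbfp}. Better bounds for individual members were computed in \cite{bbfp,gurpinar,bf}, and we do not claim to improve all of those.

\section{Conclusion and perspectives}

\paragraph{The remaining gap}
The optimal information ratio of $V_0$ lies between $15/13$ and $4/3$, and that of $V_2$ between $8/7$ and $4/3$. We have no reason to expect that our lower bounds are tight. For instance, the proof of Theorem~\ref{th:main} never uses the size of the shares $S_6$ and $S_7$.

\paragraph{Back to linear programs}
The copy steps in \cite{gr} are both taken over $AB$, while our second step copies $B$ over a tuple that contains the first copy. Lemma~\ref{lem:corr}(a) holds for every auxiliary variable $V$, so it can be added to a linear program as a family of constraints, with no further random variables. It would be interesting to see how much a computer search over longer sequences of copies can gain from it.

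\begin{thebibliography}{99}

\bibitem{zy98}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{blp}
A.~Beimel, N.~Livne, and C.~Padr\'o, ``Matroids can be far from ideal secret sharing,'' in \emph{Proc. TCC}, 2008.

\bibitem{metcalf}
J.~R. Metcalf-Burton, ``Improved upper bounds for the information rates of the secret sharing schemes induced by the V\'amos matroid,'' \emph{Discrete Math.}, vol.~311, 2011; arXiv:0809.3010.

\bibitem{gharahi}
M.~Gharahi, ``On the complexity of perfect secret sharing schemes,'' Ph.D. thesis (in Persian), Iran University of Science and Technology, 2013. The bound is quoted here from \cite{gr}.

\bibitem{fkmp}
O.~Farr\`as, T.~Kaced, S.~Mart\'{\i}n, and C.~Padr\'o, ``Improving the linear programming technique in the search for lower bounds in secret sharing,'' in \emph{Proc. EUROCRYPT}, 2018; Cryptology ePrint Archive 2017/919.

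\bibitem{gr}
E.~G\"urp{\i}nar and A.~Romashchenko, ``How to use undiscovered information inequalities: Direct applications of the copy lemma,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:1901.07476.

\bibitem{bbfp}
M.~Bamiloshin, A.~Ben-Efraim, O.~Farr\`as, and C.~Padr\'o, ``Common information, matroid representation, and secret sharing for matroid ports,'' arXiv:2002.08108, 2020.

\bibitem{gurpinar}
E.~G\"urp{\i}nar, ``Bounds on guessing numbers and secret sharing combining information theory methods,'' \emph{Kybernetika}, vol.~60, no.~5, pp.~553--575, 2024.

\bibitem{bf}
M.~Bamiloshin and O.~Farr\`as, ``Optimizing extension techniques for discovering non-algebraic matroids,'' arXiv:2406.18359, 2024.

\bibitem{mmrv}
K.~Makarychev, Yu.~Makarychev, A.~Romashchenko, and N.~Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, 2002.

\bibitem{dfz}
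R.~Dougherty, C.~Freiling, and K.~Zeger, ``Non-Shannon information inequalities in four random variables,'' arXiv:1104.3602, 2011.

\bibitem{csirmaz}
L.~Csirmaz, ``Exploring the entropic region,'' arXiv:2509.12439, 2025.

\bibitem{mfp}
J.~Mart\'{\i}-Farr\'e and C.~Padr\'o, ``On secret sharing schemes, matroids and polymatroids,'' \emph{J. Math. Cryptol.}, vol.~4, 2010.

\bibitem{seymour}
P.~D. Seymour, ``On secret-sharing matroids,'' \emph{J. Combin. Theory Ser.~B}, vol.~56, 1992.

\bibitem{bl}
A.~Beimel and N.~Livne, ``On matroids and non-ideal secret sharing,'' in \emph{Proc. TCC}, 2006.

\bibitem{dfz-linear}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linear rank inequalities on five or more variables,'' arXiv:0910.0284, 2009.

\bibitem{mr}
D.~Mayhew and G.~F. Royle, ``Matroids with nine elements,'' \emph{J. Combin. Theory Ser.~B}, vol.~98, 2008.

\end{thebibliography}

\end{document}
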